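# Sharp Uniform Deviation Bounds for the Missing Mass over Hierarchies of Coarse Binnings

Claude

*Autonomous unpublished manuscript*

## Abstract

The missing mass of a sample depends on how the outcomes are grouped into bins, and the grouping is often chosen after the sample has been seen. We ask what this choice costs when each outcome has $k$ attributes and each attribute may be recorded at any level of its own hierarchy.

We prove a distribution-free Bernstein inequality that holds simultaneously for all the resulting binnings and does not depend on the number of levels. With one hierarchy the largest deviation is of order $n^{-1/2}$, as it is for a fixed binning. With $k\ge2$ hierarchies an iterated logarithm appears. For fixed $k$, the worst-case expected largest deviation is asymptotic to
$$\sqrt{2v(k-1)\log\log n\,/\,n},$$
where $v\approx0.161$ for deviations from the mean and $v\approx0.608$ for the Good–Turing error. We also determine the order for all $2\le k\le n$ and show that no estimator improves on it.

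## 1. Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a distribution $w$ on a finite or countable set $\mathcal I$. For $A\subseteq\mathcal I$, write $w_A$ for its probability and $N_A$ for the number of sample points in it. A *binning* is a partition $\Pi$ of $\mathcal I$. Its missing mass and its Good–Turing estimate (Good, 1953) are
$$Y(\Pi)=\sum_{A\in\Pi}w_A\mathbf 1\{N_A=0\},\qquad G(\Pi)=\frac1n\sum_{A\in\Pi}\mathbf 1\{N_A=1\}.$$

Khanloo (2014) uses splitting, merging and coarse binning as devices for studying a single missing mass. Here the binning becomes the variable, and we look for distribution-free bounds on
$$R_0=\max_{\Pi\in\mathcal F}|Y(\Pi)-\mathbb EY(\Pi)|,\qquad R_1=\max_{\Pi\in\mathcal F}|Y(\Pi)-G(\Pi)|. \tag{1}$$

The families $\mathcal F$ are those obtained by crossing hierarchies. A survey, for instance, may record a taxon, a place and a date, each at several resolutions, and a choice of three resolutions determines a binning. The generalization lattices of data anonymization have the same form (Samarati, 2001). A bound on (1) remains valid however the resolutions are selected from the data.

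**The Obstacle and the Way Around It.** For one binning, McAllester and Ortiz (2003) and Berend and Kontorovich (2013) prove sub-Gaussian bounds. A union bound turns these into $\mathbb ER_0=O(\sqrt{\log(2|\mathcal F|)/n})$, which deteriorates without limit as levels are added. The difficulty in doing better is that hierarchies interact. A split that has no effect on the missing mass by itself can have a large effect once it is crossed with another attribute.

We assign each split a cost that bounds its effect after crossing with *any* binning. Small costs are paid for by a truncated entropy whose whole range is about $\log(n/k)$. It follows that $\mathcal F$ contains only about $(\log(n/k))^{k-1}$ essentially different binnings. Chaining converts this count into a deviation bound, and a product construction shows that the count is attained.

Section 2 fixes notation and Section 3 develops the tools. Section 4 states the results, which are proved in Sections 5 and 6. Section 7 compares them with earlier work, and Section 8 lists open questions. Two computations are deferred to the appendix.

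## 2. Definitions and Preliminaries

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

We write $\Pi\preceq\Pi'$ if $\Pi'$ is obtained by splitting bins of $\Pi$, and $\Pi\vee\Pi'$ for the coarsest common refinement. A *hierarchy* is a nonempty finite set of binnings that is totally ordered by $\preceq$. Given hierarchies $\mathcal H_1,\dots,\mathcal H_k$, fixed before sampling, let
$$\mathcal F=\{\Pi_1\vee\dots\vee\Pi_k:\ \Pi_i\in\mathcal H_i\},\qquad \ell=\log(3+n/k).$$
No relation among the hierarchies, or between them and $w$, is assumed.

The index $s\in\{0,1\}$ refers to the two quantities in (1). For $\lambda>0$ put
$$a_0(\lambda)=\lambda e^{-\lambda}(1-e^{-\lambda}),\quad b_0(\lambda)=\lambda e^{-\lambda},\qquad a_1(\lambda)=(1+\lambda)e^{-\lambda},\quad b_1(\lambda)=e^{-\lambda},$$
and
$$v_s=\max_{\lambda>0}\{a_s(\lambda)-b_s(\lambda)^2\},\qquad v_0\approx0.161,\quad v_1\approx0.608 .$$
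Let $\lambda_s^*$ be a maximizer and let $\theta_s=b_s(\lambda_s^*)\in(0,1)$.

In the *Poisson model* the sample size is Poisson with mean $n$. The counts $\xi_A$ of disjoint sets are then independent Poisson variables with means $\lambda_A=nw_A$. Define
$$U_0(\Pi)=\sum_{A\in\Pi}\lambda_A\mathbf 1\{\xi_A=0\},\qquad U_1(\Pi)=\sum_{A\in\Pi}\mathbf 1\{\xi_A=1\},\qquad \mu(\Pi)=\sum_{A\in\Pi}w_Ae^{-\lambda_A}.$$
Both $U_0$ and $U_1$ have mean $n\mu$, and neither decreases when a bin is split. A bar denotes centering. The Poisson counterpart of the deviations in (1) is
$$S_s(\Pi)=\bar U_0(\Pi)-s\,\bar U_1(\Pi)+\theta_s(\xi_{\mathcal I}-n).$$
The last term is the usual linear correction for a fixed sample size in occupancy limit theorems (Morris, 1975).

Since $0\le e^{-x}-(1-x/n)^n\le x^2e^{-x}/n$ for $0\le x\le n$, we have
$$|n\mu(\Pi)-n\,\mathbb EY(\Pi)|\le1. \tag{2}$$
Finally, let $\xi$ be Poisson with mean $\lambda$, and let $f_s(x)=\lambda\mathbf 1\{x=0\}-s\mathbf 1\{x=1\}$. Direct computation gives
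$$\operatorname{Var}f_s(\xi)=\lambda a_s(\lambda),\qquad \operatorname{Cov}(f_s(\xi),\xi)=-\lambda b_s(\lambda). \tag{3}$$

## 3. Splitting, Truncated Entropy and Brackets

### 3.1 The Cost of a Split

Let $\Pi\preceq\Pi'$. In each $A\in\Pi$ choose a heaviest bin $A^*\in\Pi'$, and let $y_A=w_A-w_{A^*}$. Define
$$D(\Pi,\Pi')=\sum_{A\in\Pi}y_A\min\{1,nw_A\}.$$
Charging a split to its lighter parts is the heavy–light device from the analysis of trees (Sleator and Tarjan, 1983).

**Lemma 1 [Crossing].** For $\Pi\preceq\Pi'$ and every binning $Q$,
$$\mu(\Pi'\vee Q)-\mu(\Pi\vee Q)\le2D(\Pi,\Pi').$$

*Proof.* Call a point of the Poisson sample *stray* if it lies in some $A\setminus A^*$ and is not the only sample point in $A$. The expected number of stray points is $\sum_Any_A(1-e^{-nw_A})\le nD(\Pi,\Pi')$.

The difference $U_1(\Pi'\vee Q)-U_1(\Pi\vee Q)$ counts the points that are alone in their bin of $\Pi'\vee Q$ but not in their bin of $\Pi\vee Q$. Such a point is either stray or lies in some $A^*$. In the second case, every other point of its $(\Pi\vee Q)$-bin is stray, and there is at least one such point. Distinct points of the second kind lie in distinct $(\Pi\vee Q)$-bins. The difference is therefore at most twice the number of stray points, and we take expectations. ∎

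### 3.2 Truncated Entropy

Put $\alpha=1/k+3/n$ and $\beta=1/n$, and define
$$\Phi(\Pi)=\sum_{A\in\Pi}w_A\,g(w_A),\qquad g(x)=\log\frac{x+\alpha}{x+\beta}.$$
The function $g$ is positive and decreasing, with $g(0)=\ell$. Hence $0\le\Phi\le\ell$.

**Lemma 2 [Entropy Pays for Splitting].** For $\Pi\preceq\Pi'$,
$$\Phi(\Pi')-\Phi(\Pi)\ge\tfrac1{16}\min\{D(\Pi,\Pi'),\,1/k\}.$$

*Proof.* Fix $A\in\Pi$. Every part of $A$ other than $A^*$ has weight at most $x=\min\{y_A,w_A/2\}$. So $A$ contributes at least $y_A(g(x)-g(w_A))$ to the difference. By $\log z\ge1-1/z$ and $\alpha-\beta\ge\alpha/2$, this is at least
$$y_A\frac{(w_A-x)(\alpha-\beta)}{(x+\alpha)(w_A+\beta)}\ \ge\ \frac14\cdot\frac{y_A\alpha}{y_A+\alpha}\cdot\frac{w_A}{w_A+\beta}\ \ge\ \frac1{16}\min\{y_A,\alpha\}\min\{1,nw_A\}.$$
If some $y_A\ge\alpha$, then $nw_A\ge1$ and that bin alone contributes at least $1/(16k)$. Otherwise the contributions sum to at least $D(\Pi,\Pi')/16$. ∎

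### 3.3 Brackets

A *$\delta$-bracket* is a pair $\Pi^-\preceq\Pi^+$ of members of $\mathcal F$ with $\mu(\Pi^+)-\mu(\Pi^-)\le\delta$. It *contains* $\Pi$ if $\Pi^-\preceq\Pi\preceq\Pi^+$.

**Lemma 3 [Bracketing].** For $0<\delta\le1$, there is a collection of at most $\ell^{k-1}(351/\delta)^k$ $\delta$-brackets such that every member of $\mathcal F$ is contained in one of them.

*Proof.* Let $h=\delta/(64k)$. We encode $\Pi=\Pi_1\vee\dots\vee\Pi_k$ one attribute at a time, starting from the trivial binning $Q_0$. For $i=1,\dots,k-1$, set
$$c_i=\big\lfloor(\Phi(Q_{i-1}\vee\Pi_i)-\Phi(Q_{i-1}))/h\big\rfloor .$$
Let $\Pi_i^-$ and $\Pi_i^+$ be the coarsest and finest members of $\mathcal H_i$ that give this same value when put in place of $\Pi_i$. Set $Q_i=Q_{i-1}\vee\Pi_i^-$.

For the last attribute, set $c_k=\lfloor2\mu(Q_{k-1}\vee\Pi_k)/\delta\rfloor$ and define $\Pi_k^\pm$ in the same way. By induction, the code $(c_1,\dots,c_k)$ determines all the $\Pi_i^\pm$. The binnings $\Pi^\pm=\bigvee_i\Pi_i^\pm$ belong to $\mathcal F$ and satisfy $\Pi^-\preceq\Pi\preceq\Pi^+$.

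*Width.* For $i<k$ we have $\Phi(Q_i\vee\Pi_i^+)-\Phi(Q_i)<h$. Since $16h<1/k$, Lemma 2 gives $D(Q_i,Q_i\vee\Pi_i^+)<16h$. By Lemma 1,
$$\mu(Q\vee\Pi_i^+)-\mu(Q)\le\frac{\delta}{2k}\qquad\text{for every }Q\succeq Q_i .$$
Starting from $\Pi^-$, first adjoin $\Pi_k^+$. This raises $\mu$ by at most $\delta/2$, by the definition of $c_k$. Then adjoin $\Pi_1^+,\dots,\Pi_{k-1}^+$, each of which raises $\mu$ by at most $\delta/(2k)$. Hence $\mu(\Pi^+)-\mu(\Pi^-)\le\delta$.

*Count.* The $c_i$ are nonnegative integers with $h\sum_{i<k}c_i\le\Phi(Q_{k-1})-\Phi(Q_0)\le\ell$. The number of choices of $(c_1,\dots,c_{k-1})$ is therefore at most
$$\binom{\lfloor \ell/h\rfloor+k-1}{k-1}\le(129e\,\ell/\delta)^{k-1}.$$
There are at most $3/\delta$ choices of $c_k$, and $129e<351$. ∎

### 3.4 Exponential Moments

The next two lemmas concern the Poisson model. They are proved in Appendices A and B.

**Lemma 4 [One Binning].** For every $\Pi$ and $|t|\le1/4$,
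$$\log\mathbb Ee^{tS_s(\Pi)}\le\tfrac12v_snt^2+Cn|t|^3 .$$

For $\Pi\preceq\Pi'$, put $\Delta(\Pi,\Pi')=\sum_{i=0}^1|\bar U_i(\Pi')-\bar U_i(\Pi)|$. This dominates $|S_s(\Pi')-S_s(\Pi)|$.

**Lemma 5 [Increments].** Suppose that $\Pi\preceq\Pi'$ and $\mu(\Pi')-\mu(\Pi)\le\delta$, where $0<\delta\le1$. For $0\le t\le t_0:=10^{-3}$,
$$\mathbb Ee^{t\Delta(\Pi,\Pi')}\le2\exp\big(Cnt^2\sqrt\delta\big).$$

## 4. Main Results

**Theorem 1.** For all $n,k\ge1$, every distribution, every choice of $k$ hierarchies, $s\in\{0,1\}$ and $0<\epsilon\le1$,
$$\mathbb P(R_s\ge\epsilon)\le\ell^{\,k-1}\Big(2+\frac{n\epsilon^2}{k}\Big)^{Ck}\exp\Big(-\frac{n\epsilon^2}{2v_s+C\epsilon}\Big). \tag{4}$$

The number of levels does not appear, so (4) extends to countably infinite hierarchies by monotone convergence. Absorbing the polynomial factor into the exponential gives a simpler form.

**Corollary 1.** In the same setting, $\mathbb P(R_s\ge\epsilon)\le C^k\ell^{k-1}e^{-cn\epsilon^2}$. In particular, a single hierarchy satisfies an inequality of Dvoretzky–Kiefer–Wolfowitz type:
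$$\mathbb P(R_s\ge\epsilon)\le Ce^{-cn\epsilon^2}.$$

For $s\in\{0,1\}$, let $\rho_s(n,k)$ be the supremum of $\mathbb ER_s$ over all $\mathcal I$, $w$ and $\mathcal H_1,\dots,\mathcal H_k$. Define also the minimax risk
$$\rho_2(n,k)=\sup_{\mathcal I,\mathcal H_1,\dots,\mathcal H_k}\ \inf_{\hat Y}\ \sup_w\ \mathbb E\max_{\Pi\in\mathcal F}|\hat Y(\Pi)-Y(\Pi)|,$$
where $\hat Y$ may use the hierarchies and the whole unbinned sample. Clearly $\rho_2\le\rho_1$.

**Theorem 2.** There is an absolute $n_0$ such that, for $n\ge n_0$, $2\le k\le n$ and $s\in\{0,1,2\}$,
$$c\sqrt{\frac{k\log\log(3+n/k)}{n}}\le\rho_s(n,k)\le C\sqrt{\frac{k\log\log(3+n/k)}{n}} .$$

**Theorem 3.** For fixed $k\ge2$ and $s\in\{0,1\}$, as $n\to\infty$,
$$\rho_s(n,k)=(1+o(1))\sqrt{\frac{2v_s(k-1)\log\log n}{n}} .$$

## 5. Proof of the Upper Bounds

We drop the subscript $s$. The argument is chaining with brackets, as in Ossiander (1987), followed by a return to fixed sample size.

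**Chaining.** Fix $0<t\le t_0/4$ and set
$$\eta_0=\max\Big\{\frac t{t_0},\ \frac1{4(1+nt^2/k)}\Big\}\le\frac14,\qquad\eta_j=2^{-j}\eta_0,\qquad\delta_j=\eta_j^4 .$$
Let $J\ge0$ be the largest index with $\eta_J\ge t/t_0$, so that $\delta_J\le Ct^4$. For each $j$, use Lemma 3 to assign to every member of $\mathcal F$ a $\delta_j$-bracket containing it. At most $K_j=\ell^{k-1}(351/\delta_j)^k$ brackets are used.

Given $\Pi\in\mathcal F$, let $(\Pi^{(J)},\Pi^+)$ be its $\delta_J$-bracket. For $j=J-1,\dots,0$, let $\Pi^{(j)}$ be the lower end of the $\delta_j$-bracket of $\Pi^{(j+1)}$. By monotonicity,
$$0\le U_i(\Pi)-U_i(\Pi^{(J)})\le|\bar U_i(\Pi^+)-\bar U_i(\Pi^{(J)})|+n\delta_J,$$
and the middle expression has mean in $[0,n\delta_J]$. Therefore
$$|S(\Pi)|\le|S(\Pi^{(0)})|+\sum_{j<J}\Delta(\Pi^{(j)},\Pi^{(j+1)})+\Delta(\Pi^{(J)},\Pi^+)+2n\delta_J .$$

As $\Pi$ varies, $\Pi^{(0)}$ takes at most $K_0$ values. The pair in the $j$-th $\Delta$-term, for $0\le j\le J$, takes at most $K_{j+1}$ values and has $\mu$-gap at most $\delta_j$.

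Apply Hölder's inequality with weight $\eta_j$ on the $j$-th $\Delta$-term and weight $p=1-\sum_{j\le J}\eta_j\ge1-2\eta_0$ on the first term. Bound each maximum of exponentials by their sum. Since $t/\eta_j\le t_0$ and $t/p\le1/4$, Lemmas 4 and 5 give
$$\log\mathbb Ee^{t\max_{\mathcal F}|S|}\le p\log(2K_0)+\frac{vnt^2}{2p}+\sum_{j=0}^J\eta_j\big(\log(2K_{j+1})+Cnt^2\big)+Cnt^3 .$$
The weights sum to one, so $(k-1)\log\ell$ appears with coefficient exactly one. Moreover,
$$\sum_j\eta_j\log(1/\eta_{j+1})\le C,\qquad 1/p\le1+4\eta_0,\qquad \eta_0nt^2\le k+Cnt^3 .$$
It follows that
$$\log\mathbb Ee^{t\max_{\mathcal F}|S|}\le(k-1)\log\ell+Ck\log\Big(2+\frac{nt^2}k\Big)+\frac{vnt^2}2+Cnt^3. \tag{5}$$

**Fixed sample size.** Given $\xi_{\mathcal I}=n-j$, with $0\le j\le n$, the Poisson sample has the law of $X_1,\dots,X_n$ with $j$ uniformly chosen points deleted. Hold $X_1,\dots,X_n$ fixed and average over the deletion.

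An occupied bin is emptied with probability at most $j/n$, so the average of $U_0(\Pi)$ is within $j$ of $nY(\Pi)$. Also $U_1(\Pi)$ is within $j$ of $nG(\Pi)$, and the linear correction is at most $j$ in absolute value. By (2), the average of $S(\Pi)$ is thus within $3j+1$ of $n(Y(\Pi)-\mathbb EY(\Pi))$ when $s=0$, and of $n(Y(\Pi)-G(\Pi))$ when $s=1$. Jensen's inequality gives
$$\mathbb Ee^{tnR}\le e^{t(3j+1)}\,\mathbb E\big[e^{t\max_{\mathcal F}|S|}\bigm|\xi_{\mathcal I}=n-j\big].$$
By Stirling's formula, $\mathbb P(\xi_{\mathcal I}=n-j)\ge c/\sqrt n$ for $0\le j\le\sqrt n$. Multiply by these probabilities and sum over $0\le j\le\min\{\sqrt n,1/t\}$ to obtain
$$\mathbb Ee^{tnR}\le C(1+t\sqrt n)\,\mathbb Ee^{t\max_{\mathcal F}|S|}.$$
The extra factor is at most $(2+nt^2/k)^{Ck}$. Hence $\log\mathbb Ee^{tnR}$ also satisfies the bound (5). Write its last term as $C_1nt^3$.

**Conclusion.** Take $t=\epsilon/(v+C_2\epsilon)$ with $C_2=\max\{4/t_0,\,2C_1/v\}$. Then $t\le t_0/4$, $t\le\epsilon/v$, and $vt^2/2+C_1t^3\le t\epsilon/2$. Markov's inequality now yields (4), which proves Theorem 1.

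Integrating Corollary 1 gives
$$\mathbb ER^2\le C\,\frac{k+(k-1)\log\ell}n. \tag{6}$$
Since $\log\ell\ge c$, this is the upper bound in Theorem 2.

For Theorem 3, fix $k\ge2$ and $\gamma>0$, and let $\epsilon_n=(1+\gamma)\sqrt{2v(k-1)\log\log n/n}$. By (4), $\mathbb P(R\ge\epsilon_n)\to0$ uniformly over distributions and hierarchies. By (6),
$$\mathbb ER\le\epsilon_n+\big(\mathbb ER^2\cdot\mathbb P(R\ge\epsilon_n)\big)^{1/2}=(1+o(1))\epsilon_n .$$
Letting $\gamma\to0$ gives the upper bound in Theorem 3. ∎

## 6. Proof of the Lower Bounds

We construct many binnings whose bins have equal weight but different shapes. Counting the shapes of boxes of a fixed volume is familiar from discrepancy theory (Roth, 1954).

### 6.1 One Block

Fix an integer $\kappa\ge2$ and $s\in\{0,1,2\}$. For $s=2$, set $\lambda_2^*=1$, $p_*=e^{-(1-1/e)}$ and $v_2=p_*(1-p_*)/e$. For a large real number $\nu$, put
$$q=\lceil\log\log\nu\rceil,\qquad L=\Big\lfloor\frac{\log\nu}{2\log q}\Big\rfloor,\qquad m=\Big\lceil\frac{\nu}{\lambda_s^*q^L}\Big\rceil,\qquad\lambda=\frac{\nu}{mq^L}.$$
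Then $m\ge c\sqrt\nu$, and $\lambda\to\lambda_s^*$ as $\nu\to\infty$.

An outcome of the *block* consists of a label in $\{1,\dots,m\}$ and $\kappa$ words of length $L$ over $q$ letters. Level $r\in\{0,\dots,L\}$ of the $i$-th hierarchy records the label and the first $r$ letters of the $i$-th word. We use the binnings whose levels satisfy $r_1+\dots+r_\kappa=L$. Their number is
$$d=\binom{L+\kappa-1}{\kappa-1},\qquad\log d=(1+o(1))(\kappa-1)\log\log\nu .$$

Draw a uniform Poisson sample of mean size $\nu$ from the block. Every bin of these $d$ binnings has mean count $\lambda$. For two different ones, $\sum_i\max\{r_i,r_i'\}\ge L+1$. Any two of their bins therefore meet in a set of mean count at most $\lambda/q$.

For $s\in\{0,1\}$, define
$$T_s(\Pi)=\sum_{A\in\Pi}\psi(\xi_A),\qquad\psi(x)=f_s(x)-\mathbb Ef_s(\xi_A)+b_s(\lambda)(x-\lambda).$$
For $s=2$, mark each sample point independently as *hidden* with probability $1/e$, and as *visible* otherwise. With $\xi'_A$ and $\xi''_A$ the hidden and visible counts, define
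$$T_2(\Pi)=\sum_{A\in\Pi}(\xi'_A-\lambda/e)\mathbf 1\{\xi''_A=0\}.$$

**Lemma 6 [Many Shapes].** As $\nu\to\infty$, the maximum over the $d$ binnings satisfies
$$\mathbb E\max_\Pi T_s(\Pi)\ge(1-o(1))\sqrt{2v_s(\kappa-1)\,\nu\log\log\nu}.$$

*Proof.* We first show that, uniformly over $\Pi\ne\Pi'$,
$$\mathbb E\big(T_s(\Pi)-T_s(\Pi')\big)^2\ge2\nu(v_s-o(1)). \tag{7}$$
For $A\in\Pi$ and $A'\in\Pi'$, let $\lambda\gamma_{AA'}$ be the mean count of $A\cap A'$. Then $\gamma_{AA'}\le1/q$ and $\sum_{A'}\gamma_{AA'}=1$.

Let $s\in\{0,1\}$. By (3), $\psi(\xi_A)$ is centered, is uncorrelated with $\xi_A$, and has variance $\lambda(v_s+o(1))$. We expand it in the Charlier polynomials, which form an orthogonal basis for the Poisson law (Campbell, 1934). Their generating function $e_z(x)=(1+z)^xe^{-z\lambda}$ satisfies
$$\mathbb E\,e_z(\xi_A)e_{z'}(\xi_{A'})=\exp(zz'\lambda\gamma_{AA'}).$$
Thus the polynomials of degree $j$ in $\xi_A$ and $\xi_{A'}$ have correlation $\gamma_{AA'}^j$, and different degrees are uncorrelated. Since $\psi$ has no component of degree $0$ or $1$,
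$$\operatorname{Cov}(\psi(\xi_A),\psi(\xi_{A'}))\le\gamma_{AA'}^2\operatorname{Var}\psi(\xi_A).$$
Summing over $A$ and $A'$ shows that $T_s(\Pi)$ and $T_s(\Pi')$ have correlation at most $1/q$. Each has variance $\nu(v_s+o(1))$, so (7) follows.

For $s=2$, each variance is $\nu(p_*+o(1))/e$, and the covariance is
$$\sum_{A,A'}\frac{\lambda\gamma_{AA'}}e\exp\big(-(1-1/e)\lambda(2-\gamma_{AA'})\big)=\frac\nu e\,(p_*^2+o(1)).$$
This again gives (7).

Let $\Gamma$ be a centered Gaussian vector with the covariance of $T_s/\sqrt\nu$. By the Sudakov–Fernique inequality, if $\mathbb E(\Gamma_i-\Gamma_j)^2\ge2\sigma^2$ for all $i\ne j$, then $\mathbb E\max\Gamma$ is at least $\sigma$ times the expected maximum of $d$ independent standard normal variables. Hence
$$\mathbb E\max\Gamma\ge(1-o(1))\sqrt{2v_s\log d}.$$

To pass from $\Gamma$ to $T_s$, we use Lindeberg replacement with a smoothed maximum (Chatterjee, 2005). Grouping bins by label gives $T_s/\sqrt\nu=m^{-1/2}\sum_{j=1}^m\zeta_j$, with i.i.d. centered vectors $\zeta_j\in\mathbb R^d$. Each coordinate of $\zeta_j$ is $(\lambda q^L)^{-1/2}$ times a sum of $q^L$ i.i.d. centered variables with bounded fourth moments. So $\mathbb E\|\zeta_j\|_\infty^3\le Cd$, and the same bound holds for $\Gamma$.

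With $z=\log d$, the function $F(x)=z^{-1}\log\sum_ie^{zx_i}$ satisfies $0\le F(x)-\max_ix_i\le1$. Its third derivative in a direction $y$ is at most $8z^2\|y\|_\infty^3$ in absolute value. Replace the $\zeta_j$ one at a time by independent copies of $\Gamma$. The first two moments match, so Taylor's formula gives
$$|\mathbb EF(T_s/\sqrt\nu)-\mathbb EF(\Gamma)|\le Cz^2d/\sqrt m\to0 .$$
Therefore $\mathbb E\max T_s/\sqrt\nu\ge\mathbb E\max\Gamma-1-o(1)$. ∎

### 6.2 Several Blocks and Fixed Sample Size

Let $M\ge1$ be an integer with $\kappa M\le k$, and let $\nu=n/M$. Take $\mathcal I$ to be $M$ disjoint copies of the block, with uniform distribution $\pi$. Each copy has its own $\kappa$ hierarchies, extended to $\mathcal I$ by making every other copy a single bin. Any remaining hierarchies are trivial.

Let $\mathcal F_0\subseteq\mathcal F$ consist of the $d^M$ binnings that restrict on each copy to one of its $d$ chosen binnings. Define $T_s$ on $\mathcal F_0$ by summing over the copies. The binning can be optimized separately on each copy, so Lemma 6 gives
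$$\mathbb E\max_{\mathcal F_0}T_s\ge(1-o(1))\,M\sqrt{2v_s(\kappa-1)\nu\log\log\nu}. \tag{8}$$
Here and below, $o(1)$ refers to $\nu\to\infty$ and is uniform in $M$.

**The cases $s=0,1$.** Take $w=\pi$. Realize the fixed-size and Poisson samples as initial segments of one i.i.d. sequence. Evaluated on the first $n$ points, $T_0$ is within $1$ of $n(Y-\mathbb EY)$ by (2), and $T_1$ equals $n(Y-G)$. Adding or removing a point changes every $T_s(\Pi)$ by at most $C$. Since $\mathbb E|\xi_{\mathcal I}-n|\le\sqrt n$,
$$n\rho_s(n,k)\ge\mathbb E\max_{\mathcal F_0}T_s-C\sqrt n. \tag{9}$$

**The case $s=2$.** We put a prior on $w$. Draw $V_1,\dots,V_n$ i.i.d. from $\pi$, and let $w$ be their empirical distribution. Generate the sample as $X_j=V_{I_j}$, with independent uniform indices $I_j$. Call $V_i$ visible if its index is drawn, and hidden otherwise. The number $H$ of hidden points has mean $n/e+O(1)$. Its variance is at most $n$ by the Efron–Stein inequality.

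Let $E_\Pi$ be the union of the bins of $\Pi$ that contain no visible point. Then $nY(\Pi)$ is the number of hidden points in $E_\Pi$. Let $\mathcal G$ be generated by the indices and the visible points. Given $\mathcal G$, the hidden points are i.i.d. with law $\pi$, so
$$Z(\Pi):=nY(\Pi)-\mathbb E[nY(\Pi)\mid\mathcal G]=\#\{\text{hidden points in }E_\Pi\}-H\pi(E_\Pi).$$
Any estimator $\hat Y$ is $\mathcal G$-measurable, once its internal randomness is included in $\mathcal G$. Hence $Z=n(Y-\hat Y)-\mathbb E[n(Y-\hat Y)\mid\mathcal G]$, and Jensen's inequality gives
$$\mathbb E\max_{\mathcal F_0}|Z|\le2n\,\mathbb E\max_{\mathcal F_0}|Y-\hat Y|.$$

To compare $Z$ with $T_2$, realize the hidden and visible points as initial segments of two independent i.i.d. sequences. Let $H'$ and $H''$ be Poisson with means $n/e$ and $n(1-1/e)$, independent of each other and of everything else. We make two replacements.

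First, use $H'$ hidden points and replace the centering factor $H$ by $n/e$. Every coordinate of $Z$ changes by at most $|H-H'|+|H-n/e|$, whose mean is at most $C\sqrt n$.

Second, use $H''$ visible points, which produces $T_2$. Each $E_\Pi$ changes by at most $j=|n-H-H''|$ bins, and $\mathbb Ej\le C\sqrt n$. The centering term changes by at most $j\lambda$. Given $H$, $H''$ and the visible sequence, the hidden count in the changed bins is Poisson with mean at most $j\lambda$. By Jensen's inequality, the maximum of $d^M$ such counts has conditional mean at most $\log(d^Me^{(e-1)j\lambda})$.

Since the worst-case risk is at least the risk averaged over the prior,
$$2n\rho_2(n,k)\ge\mathbb E\max_{\mathcal F_0}T_2-C\sqrt n-M\log d. \tag{10}$$

**Conclusion.** The error terms in (9) and (10) are $O(M\sqrt\nu)$, which is negligible against (8). Taking $M=1$ and $\kappa=k$ in (9) proves the lower bound in Theorem 3.

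For Theorem 2, take $\kappa=2$. By (8)–(10), there is an absolute $n_0\ge6$ such that $\rho_s(n,k)\ge c\sqrt{M\log\log\nu/n}$ for $s=0,1,2$ whenever $\nu\ge n_0$. For $n\ge n_0$ and $2\le k\le n$, choose
$$M=\min\{\lfloor k/2\rfloor,\lfloor n/n_0\rfloor\}.$$
Then $M\ge ck$ and $\nu\ge\max\{n_0,2n/k\}\ge3+n/k$, which gives the claim. ∎

## 7. Comparison with Existing Bounds

**A fixed binning.** For the uniform distribution on $m$ outcomes with $n/m\to\lambda$, the variables $\sqrt n(Y-\mathbb EY)$ and $\sqrt n(Y-G)$ are asymptotically centered normal. Their limiting variances are $a_s(\lambda)-b_s(\lambda)^2$ for $s=0$ and $s=1$ respectively (Weiss, 1958; Esty, 1983). Hence $v_s$ cannot be lowered in (4), already for $k=1$: a whole hierarchy has the same worst-case Gaussian constant as one binning. For $k\ge2$, a smaller power of $\ell$ in (4) would contradict Theorem 3.

The constant $v_1$ is the known worst-case mean squared error constant of Good–Turing (Rajaraman et al., 2017; Acharya et al., 2018). Skorski (2021) reports $0.477$ for the maximal variance constant of the missing mass. That value differs from $v_0$ because its derivation replaces $1-(1-w_i)^n$ by $nw_i$, which is inaccurate when $nw_i$ is of order one.

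The normal limit also shows that the exponents of order $n\epsilon/\log(1/\epsilon)$ stated by Khanloo (2014) cannot hold for all distributions, since they would force $\sqrt n(Y-\mathbb EY)\to0$ in probability. We take from that paper the ideas of splitting and thresholding, and rely on none of its results.

**Many binnings.** The inequalities of McAllester and Ortiz (2003), Berend and Kontorovich (2013) and Ben-Hamou et al. (2017) concern one binning. For $k$ hierarchies with $n$ levels each, a union bound gives worst-case order $\sqrt{k\log n/n}$. Our results replace $\log n$ by a constant when $k=1$, and by $\log\log(3+n/k)$ when $k\ge2$, for any number of levels. We have not optimized the constant $C$, so the union bound can still be numerically better for small families.

**Related settings.** The closest work on data-dependent selection is Feldman et al. (2026). They keep the bins fixed and restrict the missing mass to a region selected from a class of VC dimension $d$, obtaining mean squared error $O(d\log(n/d)/n)$. Maurer (2022) bounds the Good–Turing error in metric spaces at a fixed radius. In an ultrametric space the balls of each radius form a binning and these binnings are nested, so Corollary 1 gives a bound that is uniform in the radius. Yi and You (2026) determine minimax rates for Good–Turing problems with a fixed taxonomy or neighborhood map. We know of no earlier sharp bound that is uniform over the binning itself.

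## 8. Future Work

Theorem 2 shows that Good–Turing has the optimal order for simultaneous estimation. We have not shown that it has the optimal constant, that is, that $\rho_2(n,k)/\rho_1(n,k)\to1$ for fixed $k\ge2$. It is also open whether the polynomial factor in (4) can be replaced by a constant when $k=1$.

## Appendix

### A. Proof of Lemma 4

We first show that
$$a_s(\lambda)-2\theta_sb_s(\lambda)+\theta_s^2\le v_s\qquad\text{for all }\lambda>0. \tag{11}$$
Let $\varphi=a_s-2\theta_sb_s$. By the definition of $\theta_s$, we have $\varphi'(\lambda_s^*)=0$ and $\varphi(\lambda_s^*)=v_s-\theta_s^2$. It suffices to show that this critical point is a global maximum.

For $s=1$, this follows from $\varphi'(\lambda)=(2\theta_1-\lambda)e^{-\lambda}$. For $s=0$, the function $\varphi(\lambda)=\lambda e^{-\lambda}(1-2\theta_0-e^{-\lambda})$ is log-concave on the interval where it is positive. That interval contains $\lambda_0^*$, because
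$$v_0\ge a_0(2)-b_0(2)^2>0.16>e^{-2}\ge\theta_0^2 .$$
This proves (11).

Now let $\xi$ be Poisson with mean $\lambda$, and write $\theta=\theta_s$. Exponential tilting gives
$$\Lambda(t):=\log\mathbb Ee^{t(f_s(\xi)+\theta\xi)}=\lambda(e^{t\theta}-1)+\log(1+\chi(t)),$$
where
$$\chi(t)=e^{-\lambda e^{t\theta}}\big[e^{t\lambda}-1+s\lambda e^{t\theta}(e^{-t}-1)\big].$$
For $|t|\le1/4$ we have $e^{t\theta}\ge3/4$. Hence $\chi$ and its first three derivatives are bounded in absolute value by $C\lambda(1+\lambda)^3e^{-\lambda/2}\le C\min\{\lambda,1\}$.

Also, $1+\chi(t)=\mathbb Ee^{tf_s(\tilde\xi)}$, where $\tilde\xi$ is Poisson with mean $\lambda e^{t\theta}$. Since $|\mathbb Ef_s(\tilde\xi)|\le\lambda e^{-3\lambda/4}+1\le2$, Jensen's inequality gives $1+\chi(t)\ge e^{-1/2}$. Consequently $|\Lambda'''(t)|\le C\lambda$.

By (3) and (11), $\Lambda''(0)\le\lambda v_s$. Taylor's formula therefore gives
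$$\Lambda(t)-t\Lambda'(0)\le\lambda\big(v_st^2/2+C|t|^3\big).$$
Sum over the independent bins and use $\sum_A\lambda_A=n$. Fatou's lemma covers the case of infinitely many bins. ∎

### B. Proof of Lemma 5

Fix $i\in\{0,1\}$, and let $u_A$ be the summand of $U_i$ for a bin $A$. Its mean is $\lambda_Ae^{-\lambda_A}$. With the threshold $\tau=4\log(e/\delta)$, write
$$U_i(\Pi')-U_i(\Pi)=\sum_{A:\lambda_A\le\tau}\Big(\sum_{B\subseteq A}u_B-u_A\Big)+\sum_{A:\lambda_A>\tau}\ \sum_{B\subseteq A}u_B-\sum_{A:\lambda_A>\tau}u_A, \tag{12}$$
where $A$ ranges over $\Pi$ and $B$ over $\Pi'$.

Each of the three sums consists of independent nonnegative variables attached to disjoint bins. The first has mean at most $n\delta$, the third at most $ne^{-\tau}$, and the second at most $n\delta+ne^{-\tau}$. All three means are thus at most $2n\delta$.

Let $|t|\le1/160$, and let $V$ be one of these variables, attached to a bin with count $\xi$ of mean $\lambda$. We claim that
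$$\mathbb E\big[V^2e^{|t|V}\mathbf 1\{V>10\tau\}\big]\le C\lambda e^{-\tau/4}. \tag{13}$$

- If $i=0$ and $V$ belongs to the first sum, then $V\le\tau$. If $i=1$ and $V$ belongs to the second or third sum, then $V\le1$. In both cases the left side vanishes.
- If $i=0$ and $V$ belongs to the second or third sum, the left side is at most $\lambda^2e^{-\lambda/2}\mathbf 1\{\lambda>\tau\}$, which gives (13).
- If $i=1$ and $V$ belongs to the first sum, then $V\le\xi$ and $\lambda\le\tau$. Since $x^2e^{x/2}\le Cxe^{x}e^{-x/4}$, the left side is at most $Ce^{-5\tau/2}\,\mathbb E[\xi e^\xi]\le C\lambda e^{(e-1-5/2)\tau}$, which gives (13).

For $V\ge0$, we have $\log\mathbb Ee^{t\bar V}\le\mathbb E[e^{tV}-1-tV]\le\frac12t^2\,\mathbb E[V^2e^{|t|V}]$. By (13),
$$\log\mathbb Ee^{t\bar V}\le Ct^2\big(\tau e^{\tau/16}\,\mathbb EV+\lambda e^{-\tau/4}\big).$$
Each sum $W$ in (12) therefore satisfies
$$\log\mathbb Ee^{t\bar W}\le Cnt^2\big(\tau e^{\tau/16}\delta+e^{-\tau/4}\big)\le Cnt^2\sqrt\delta\qquad(|t|\le1/160).$$
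Finally, $\Delta(\Pi,\Pi')$ is at most a sum of six terms $|\bar W|$, and $6t_0\le1/160$. Hölder's inequality and $e^{|x|}\le e^x+e^{-x}$ complete the proof. ∎
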